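\documentclass[a4paper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\tp}{\mathtt{top}}
\newcommand{\mx}{\mathrm{mx}}
\newcommand{\av}{\mathrm{av}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}

\title{\bf Computational Lower Bounds on the Sum-of-Max Distortion\\ of Group-Fair Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how far the Sum-of-Max distortion bounds of Voudouris (2026) for metric clustering with $k\geq2$ unknown groups and affinity parameter $\alpha\in[0,1]$ can be improved in polynomial time. Our lower bounds are for general metrics with the number of centers part of the input. They assume $\mathrm{P}\neq\mathrm{NP}$ for deterministic algorithms and $\mathrm{NP}\neq\mathrm{RP}$ for randomized ones. With full information, the distortion is at least $2(1+\alpha)(k-1)+3$, even with randomization. With rankings and the distances between facilities, it is at least $4(1+\alpha)(k-1)+5$ for deterministic algorithms and at least $(4+(2+2/e)\alpha)(k-1)+5$ for randomized ones. The first two bounds double the coefficient of $k$ in the known lower bounds. We match all three with polynomial-time algorithms up to an additive term of at most $4\alpha$, so all three are exact for $\alpha=0$. The deterministic ordinal bound is also exact for every $\alpha$ when $k\geq4$. For $\alpha>0$, randomization therefore lowers the best coefficient of $k$ under ordinal information, but not under full information.

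\medskip\noindent
{\bf Keywords:} Distortion; Group-fair objectives; Clustering; Hardness of approximation
\end{abstract}

\section{Introduction}

We work in the clustering model of \citet{V26}. A set $N$ of $n$ {\em agents} and a set $A$ of $m$ {\em facilities} lie in a metric space with distance function $d$, where several of them may share a location. A hidden partition $G$ divides the agents into $k\geq2$ {\em groups}, and each group $g$ has size $n_g\geq2$. Given $\lambda<m$, an algorithm chooses a set $W\subseteq A$ of $\lambda$ {\em centers}, and agent $i$ is served at distance $d(i,W)=\min_{f\in W}d(i,f)$.

\medskip\noindent
{\bf Individual cost and social objective.}
An affinity parameter $\alpha\in[0,1]$ measures how much agents care about the rest of their group. The individual cost of $i\in g$ and the {\em Sum-of-Max} cost of $W$ are
\[
\cost_i(W)=d(i,W)+\frac{\alpha}{n_g-1}\sum_{j\in g\setminus\{i\}}d(j,W)
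\qquad\text{and}\qquad
\cost(W)=\sum_{g\in G}\max_{i\in g}\cost_i(W).
\]
Extra centers never increase the cost, so a set of fewer than $\lambda$ centers can be completed arbitrarily. We treat $k$ and the rational number $\alpha$ as known constants, while $\lambda$ is part of the input.

\medskip\noindent
{\bf Types of information and distortion.}
Every algorithm sees the distances between facilities, and none sees $G$. We distinguish three classes by what else they see.
\begin{itemize}
\item {\bf Full-information algorithms} see the whole metric.
\item {\bf Ordinal-information algorithms} see a ranking $\succ_i$ of $A$ for each agent $i$, such that $d(i,f)\leq d(i,f')$ whenever $f\succ_i f'$.
\item {\bf Top-choice algorithms} see only a closest facility $\tp(i)$ for each agent $i$. When rankings are given, $\tp(i)$ denotes the first facility in $\succ_i$.
\end{itemize}
The {\em distortion} of an algorithm is the least $D$ such that its output $W$ satisfies $\E[\cost(W)]\leq D\cdot\cost(O)$ on every instance, where $O$ is an optimal set of centers. The expectation is over the coins of the algorithm, if it has any. The instance, including $G$, is fixed before the coins are tossed.

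\subsection{Our Contribution}

\citet{V26} turns a $\rho$-approximation for minimizing the maximum distance into distortion $(1+\alpha)\rho k$ with full information, and $(1+\alpha)(2\rho k+1)$ with top choices. He also proves lower bounds of $(1+\alpha)(k-1)+1$ and $2(1+\alpha)(k-1)+2$ for deterministic full-information and ordinal-information clustering. These are asymptotically tight when $\rho=1$, which requires solving an NP-hard problem. In polynomial time, one can take $\rho=3$ in the first reduction. One can take $\rho=2$ in the second, because it moves every agent onto a facility~\citep{HS86}. This leaves multiplicative gaps of about $3$ and $2$ for efficient algorithms.

We close both gaps, and we do the same for randomized algorithms, a direction proposed in that paper. Table~\ref{tab} lists the results. Throughout, we write
\[
\gamma=2+2/e\approx2.736.
\]

\begin{table}[h]
\centering\small
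\begin{tabular}{llll}
\toprule
Information & Algorithms & Lower bound & Upper bound\\
\midrule
Full & det.\ or rand. & $2(1+\alpha)(k-1)+3$ (Thm.~\ref{thm:full-lower}) & $2(1+\alpha)k+1$ (Thm.~\ref{thm:full-upper})\\
Ordinal & deterministic & $4(1+\alpha)(k-1)+5$ (Thm.~\ref{thm:det-lower}) & the same, if $k\geq4$ or $\alpha=0$ (Thm.~\ref{thm:det-upper})\\
Ordinal & randomized & $(4+\gamma\alpha)(k-1)+5$ (Thm.~\ref{thm:rand-lower}) & $(4+\gamma\alpha)k+1$ (Thm.~\ref{thm:rand-upper})\\
Top choices & det.\ or rand. & $4(1+\alpha)(k-1)+5$ (Thm.~\ref{thm:top}) & $4(1+\alpha)k+1$ (Thm.~\ref{thm:top})\\
\bottomrule
\end{tabular}
\caption{Sum-of-Max distortion of polynomial-time clustering. Lower bounds assume $\mathrm{P}\neq\mathrm{NP}$ for deterministic algorithms and $\mathrm{NP}\neq\mathrm{RP}$ for randomized ones. Only the third upper bound uses randomization. The last upper bound also applies to the second row, for all $k$ and $\alpha$.}
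\label{tab}
\end{table}

Under these assumptions, the optimal distortion for $\alpha=0$ is exactly $2k+1$ with full information and $4k+1$ with ordinal information. For $\alpha>0$, the coefficient $4(1+\alpha)$ in the ordinal bound of \citet{V26} can be improved, but only by using randomization and rankings beyond the top choice together. With full information, randomization saves at most an additive $2\alpha$.

The usual hardness of minimizing the maximum distance produces one badly served agent. To multiply the loss by $k$, we need $k-1$ whole groups that the algorithm serves badly and the optimum serves at no cost. Against a randomized algorithm, these groups must be chosen without seeing the output. This is the main difficulty in Theorem~\ref{thm:full-lower}.

\subsection{Related Work}

Objectives that combine sums and maxima across groups entered the distortion literature through the distributed voting model of \citet{AFV22}. \citet{AAJV24} studied them for a single winner and unknown groups. Our instances have one large group that bears the whole optimal cost and $k-1$ small groups, a device taken from their work and from \citet{V26}. The latter also pads the large group with agents of zero distance, as we do. The lower bounds in those papers are informational rather than computational.

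Ordinal facility assignment with known facility locations is due to \citet{AZ21}, who introduced the technique of moving agents to their top choices. It gives them polynomial-time distortion $5$ for clustering under the maximum-distance objective. The proof of Theorem~\ref{thm:det-lower} shows that no deterministic polynomial-time algorithm does better unless $\mathrm{P}=\mathrm{NP}$, when agents need not be located at facilities. \citet{GKRSV26} bound the distances of an agent through prefixes of its ranking, in a matching model with approval information, and our ordinal algorithms use a similar observation. \citet{BCFRSS24} study ordinal clustering with distance queries.

Our algorithms are assembled from known tools. The greedy choice of disjoint balls is that of \citet{HS86}. The use of matroid median to place a center in each of several disjoint balls appears in \citet{VY22}. Our sampling step follows the clustered rounding of \citet{CS03} and \citet{HLPST19}. The latter keep every client within $3$ times the optimal radius, and within $1+2/e$ times it in expectation, and they prove hardness results for such lotteries from set cover. Reductions from covering problems to center problems go back to \citet{HN79}.

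\section{Sum-of-Max}

We first express the objective as a norm of the vector of distances. For $v\in\mathbb{R}^N_{\geq0}$, let
\[
\|v\|=\sum_{g\in G}\max_{i\in g}\bigg(v_i+\frac{\alpha}{n_g-1}\sum_{j\in g\setminus\{i\}}v_j\bigg).
\]
This function is monotone and subadditive, and $\cost(W)=\|(d(i,W))_{i\in N}\|$. For a set $g$ of at least two agents, let $\mx_g(v)$ be the largest entry of $v$ in $g$. Let $\av_g(v)$ be the average of the entries in $g$ after one largest entry is deleted; it is at most their ordinary mean. Since $\alpha/(n_g-1)\leq1$, a largest entry attains each inner maximum \citep[Lemma~3.1]{V26}. Hence
\[
\|v\|=\sum_{g\in G}\big(\mx_g(v)+\alpha\,\av_g(v)\big).
\]
When $v$ is the vector of distances to a set of centers, we call the term of $g$ the {\em cost of group $g$} and may omit the argument $v$. We also write
\[
C=(1+\alpha)(k-1)+1.
\]

\begin{lemma}\label{lem:norm}
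For every $v\in\mathbb{R}^N_{\geq0}$ and every partition $G$,
\[
\mx_N(v)+\alpha\,\av_N(v)\;\leq\;\|v\|\;\leq\;C\,\mx_N(v)+\alpha\,\av_N(v)\;\leq\;(1+\alpha)k\,\mx_N(v).
\]
\end{lemma}

\begin{proof}
Delete one largest entry of $v$, say from group $g^*$, and let $b_g$ be the mean of the remaining entries of group $g$. Then $\av_N(v)$ is a convex combination of the numbers $b_g$. Moreover, $b_{g^*}=\av_{g^*}(v)$, and $\av_g(v)\leq b_g\leq\mx_g(v)$ for every $g$.

It follows that $\av_N(v)\leq\av_{g^*}(v)+\sum_{g\neq g^*}\mx_g(v)$, which gives the first inequality because $\alpha\leq1$. It also follows that some group has $\av_g(v)\leq\av_N(v)$. This group contributes at most $\mx_N(v)+\alpha\,\av_N(v)$ to $\|v\|$, and each other group contributes at most $(1+\alpha)\mx_N(v)$. This gives the second inequality. The third holds because $\av_N(v)\leq\mx_N(v)$.
\end{proof}

In the proofs of our upper bounds, $R=\max_{i}d(i,O)$ denotes the radius of an optimal solution, so that $R\leq\cost(O)$.

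\begin{lemma}\label{lem:transfer}
If $v\in\mathbb{R}^N_{\geq0}$ and $d(i,W)\leq d(i,\tp(i))+v_i$ for every agent $i$, then $\cost(W)\leq\cost(O)+\|v\|$.
\end{lemma}

\begin{proof}
We have $d(i,\tp(i))\leq d(i,O)$ for every $i$, and $\|\cdot\|$ is monotone and subadditive.
\end{proof}

Our lower bounds start from hitting set problems. The input is a family $\cS$ of nonempty subsets of a ground set $U$, together with an integer $h\geq1$. A subset of $U$ {\em hits} $S\in\cS$ if it intersects $S$, and it is a {\em hitting set} if it hits every member of $\cS$. We use two published results. The second is the hardness of maximum coverage, with the roles of sets and elements exchanged.

\begin{theorem}[\citealp{DGKR05}]\label{thm:dgkr}
For every fixed $q\geq3$, and for families whose sets all have size $q$, it is NP-hard to distinguish between the case that there is a hitting set of size at most $h$ (yes) and the case that there is none of size at most $(q-2)h$ (no).
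\end{theorem}

\begin{theorem}[\citealp{F98}]\label{thm:feige}
For every fixed $\eps>0$, it is NP-hard to distinguish between the case that there is a hitting set of size at most $h$ (yes) and the case that any $h$ elements hit at most a $1-1/e+\eps$ fraction of $\cS$ (no).
\end{theorem}

The next lemma contains the averaging argument shared by our lower bounds for randomized algorithms.

\begin{lemma}\label{lem:hard}
Fix a type of information and a number $D>0$. Suppose that, for every integer $s\geq20$ and $\eps=1/s$, there is an NP-hard promise problem with the following property. From any of its inputs, one can construct in polynomial time a clustering input $J$, together with a polynomial-time test that declares some sets of $\lambda$ centers {\em revealing}, such that:
\begin{itemize}
\item[(a)] For a no-input, no set of centers is revealing.
\item[(b)] For a yes-input, there is a distribution over instances that all present the input $J$ and all have optimal cost at most $1+\eps$. Under this distribution, every fixed non-revealing $W$ has expected cost at least $(1-12\eps)D$.
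\end{itemize}
Then no deterministic polynomial-time algorithm has distortion less than $D$ unless $\mathrm{P}=\mathrm{NP}$, and no randomized one does unless $\mathrm{NP}=\mathrm{RP}$.
\end{lemma}

\begin{proof}
Suppose an algorithm has distortion $D'<D$, and fix $s$ with $(1+\eps)D'<(1-12\eps)D$. Run the algorithm on $J$ and accept if its output is revealing. By (a), a no-input is never accepted.

For a yes-input, let $p$ be the probability of rejection. The output is independent of the instance drawn in (b), so $p(1-12\eps)D\leq(1+\eps)D'$. Thus $p$ is at most a constant smaller than $1$, and repetition gives $\mathrm{NP}=\mathrm{RP}$. If the algorithm is deterministic, then $p=0$.
\end{proof}

\section{Full-Information Algorithms}

We begin with the upper bound. It comes from running the algorithm of \citet{HS86} with the agents in a suitable order. Let $t_i=d(i,\tp(i))$. For an agent--facility distance $r\geq\max_it_i$, scan the agents by nondecreasing $t_i$. Keep agent $i$ if its ball $\{f\in A:d(i,f)\leq r\}$ is disjoint from the balls of the agents kept so far. The algorithm {\sc SortedGreedy} takes the smallest such $r$ for which at most $\lambda$ agents are kept, and opens their top choices.

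\begin{theorem}\label{thm:full-upper}
{\sc SortedGreedy} runs in polynomial time and has distortion at most $2(1+\alpha)k+1$.
\end{theorem}

\begin{proof}
Let $X$ be any set of $\lambda$ centers. For the radius $\max_jd(j,X)$, every ball meets $X$, so at most $\lambda$ agents are kept. The chosen $r$ is therefore at most this radius. The ball of any agent $i$ meets the ball of a kept agent $j$ with $t_j\leq t_i$, possibly $j=i$. Hence $d(i,\tp(j))\leq2r+t_j$, and the output $W$ satisfies
\begin{equation}\label{eq:greedy}
d(i,W)\leq t_i+2\max_{j\in N}d(j,X).
\end{equation}
Take $X=O$. Lemmas~\ref{lem:norm} and~\ref{lem:transfer} give $\cost(W)\leq\cost(O)+2(1+\alpha)kR$, and $R\leq\cost(O)$.
\end{proof}

For the lower bound, we construct an input on which an efficient algorithm has two options. It can spend almost all its centers on keeping agents within distance $2$. Then a typical agent is at distance at least $2$, and a small group costs about $2+2\alpha$ or more. Alternatively, it can bring typical agents to distance $1$ and leave others at distance $3$. Then a small group costs about $3+\alpha$. Since $\alpha\leq1$, the second option is no better than the first.

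\begin{theorem}\label{thm:full-lower}
Every polynomial-time full-information algorithm has distortion at least $2(1+\alpha)(k-1)+3$. This holds for deterministic algorithms unless $\mathrm{P}=\mathrm{NP}$, and for randomized algorithms unless $\mathrm{NP}=\mathrm{RP}$.
\end{theorem}

\begin{proof}
We verify the conditions of Lemma~\ref{lem:hard}. Fix $s\geq20$, let $\eps=1/s$, and take an input $(U,\cS,h)$ of Theorem~\ref{thm:dgkr} with $q=s+4$. Compute a maximal family $\cF\subseteq\cS$ of pairwise disjoint sets. Its union is a hitting set of size $q|\cF|$. If $|\cF|<h/2$, this size is at most $(q-2)h$ and we can answer yes at once. So we may assume that $|\cF|\geq h/2$.

\medskip\noindent
{\bf The input.} Set
\[
K=s^2|\cS|+2,\qquad P=sK,\qquad T=s^3|\cS|+1,\qquad \lambda=(s+2)Kh=(1+2\eps)Ph.
\]
We build a graph from $P$ {\em main} copies of the family, $K$ {\em auxiliary} copies, and an isolated node $z$.
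\begin{itemize}
\item Every copy has an {\em element node} for each $u\in U$.
\item For each $S\in\cS$, a main copy has $4s$ {\em set nodes} and an auxiliary copy has one. Each of them is adjacent to the $q$ element nodes of $S$ in its copy.
\item The distance between two nodes is the minimum of $3$ and their distance in the graph.
\item The facilities are all nodes except the set nodes of auxiliary copies. Thus $m\geq4sP|\cF|>\lambda$.
\item There are $k(T+1)$ agents at every set node. If $n_0$ is the total number of these agents, there are $sn_0$ further agents at $z$.
\end{itemize}

Given a set $W$ of centers and a copy $c$, define $X_c\subseteq U$ as follows. It contains $u$ if the element node of $u$ in $c$ belongs to $W$. It also contains all elements of $S$ if some set node of $S$ in $c$ belongs to $W$. We declare $W$ revealing if some $X_c$ is a hitting set of size at most $(q-2)h$. Condition (a) is then immediate.

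Call a copy $c$ {\em exposed} if $X_c$ misses some $S\in\cS$. In that case, all set nodes of $S$ in $c$ are at distance $3$ from $W$. Indeed, the only nodes within distance $2$ of them are the element nodes of $S$ in $c$ and the set nodes in $c$ of sets that intersect $S$.

\medskip\noindent
{\bf The groups.} Consider a yes-input. Draw $s^2$ main copies independently and uniformly. Let $Z$ consist of the first set node of every $S\in\cS$ in every drawn copy, so that $|Z|\leq s^2|\cS|$. Also draw a node $x$ uniformly from the $4sP|\cF|$ set nodes that represent members of $\cF$ in main copies.
\begin{itemize}
\item Each of $k-1$ {\em small} groups has one agent from every node of $Z$, and $T$ further agents from $x$.
\item The {\em large} group has all remaining agents. It includes at least one agent from every set node.
\end{itemize}
Open a hitting set of size at most $h$ in every copy, together with $Z\cup\{x,z\}$. This uses at most $(s+1)Kh+K\leq\lambda$ centers. The small groups then cost $0$. In the large group, all distances are at most $1$, and their mean is at most $n_0/(sn_0)=\eps$. The optimal cost is therefore at most $1+\eps$.

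\medskip\noindent
{\bf The cost of a non-revealing set.} Fix a non-revealing $W$. Every copy $c$ that is not exposed has $|X_c|>(q-2)h=(s+2)h$. In an auxiliary copy, $|X_c|$ is the number of centers in that copy. Since $\lambda=(s+2)Kh$, some auxiliary copy is exposed, and the large group costs at least $3$.

Now let $g$ be a small group. After one largest entry is deleted, at most $T-1+s^2|\cS|$ agents remain, and at least $T-1$ of them are at $x$. Hence
\begin{equation}\label{eq:small}
\av_g\geq\frac{s}{s+1}\,d(x,W)\geq(1-\eps)\,d(x,W).
\end{equation}
In addition,
\begin{equation}\label{eq:open}
\Pr[x\in W]\leq\frac{\lambda}{4sP|\cF|}\leq\frac{1+2\eps}{2s}\leq\eps.
\end{equation}
We show that the expected cost of $g$ is at least $(1-12\eps)\cdot2(1+\alpha)$.

\medskip\noindent
{\bf Case 1:} At least $\eps P$ main copies are exposed.
The probability that none of them is drawn is at most $(1-\eps)^{s^2}\leq e^{-s}\leq\eps$. If one is drawn, then some node of $Z$ is at distance $3$ from $W$, so $\mx_g=3$. Also, $d(x,W)\geq1$ whenever $x\notin W$. By \eqref{eq:small} and \eqref{eq:open}, the expected cost of $g$ is at least
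\[
3(1-\eps)+\alpha(1-\eps)^2\geq(1-2\eps)(3+\alpha)\geq(1-2\eps)\cdot2(1+\alpha).
\]

\medskip\noindent
{\bf Case 2:} Fewer than $\eps P$ main copies are exposed.
Suppose $W$ contains $a$ element nodes and $b$ set nodes of main copies. Summing $|X_c|$ over the main copies that are not exposed, and counting the centers, we obtain
\[
a+qb\geq(1-\eps)(q-2)Ph\qquad\text{and}\qquad a+b\leq(1+2\eps)Ph.
\]
Subtracting the first inequality from $q$ times the second gives
\[
(q-1)a\leq(3\eps q+2-2\eps)Ph=(5+10\eps)Ph.
\]
Since $q-1=s+3$, it follows that $a\leq5\eps Ph$. The sets in $\cF$ are disjoint, so an element node is adjacent to at most $4s$ of the possible values of $x$. Thus $x$ has a neighbor in $W$ with probability at most $a/(P|\cF|)\leq10\eps$. Together with \eqref{eq:open}, this shows that $d(x,W)\geq2$ with probability at least $1-11\eps$. Since $\mx_g\geq d(x,W)$, the expected cost of $g$ is, by \eqref{eq:small}, at least
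\[
2(1-11\eps)\big(1+\alpha(1-\eps)\big)\geq(1-12\eps)\cdot2(1+\alpha).
\]

\medskip
In both cases, the expected cost of $W$ is at least $(1-12\eps)\big(2(1+\alpha)(k-1)+3\big)$. This proves condition (b).
\end{proof}

\section{Ordinal-Information Algorithms}

Our ordinal algorithms replace balls by prefixes of rankings. Let $\Delta$ be zero or a distance between two facilities. Let $B_i(\Delta)$ be the longest prefix of $\succ_i$ whose facilities have pairwise distances at most $\Delta$; it always contains $\tp(i)$. Let $\cB(\Delta)$ be a maximal family of pairwise disjoint sets among these prefixes.

\begin{lemma}\label{lem:prefix}
There is such a value $\Delta^*\leq2R$ for which $O$ meets $B_i(\Delta^*)$ for every agent $i$. Moreover, for any $\Delta$, if $W$ meets every member of $\cB(\Delta)$, then $d(\tp(i),W)\leq2\Delta$ for every agent $i$.
\end{lemma}

\begin{proof}
Consider the prefix of $\succ_i$ that ends at the first center of $O$. All its facilities are within distance $R$ of $i$, so its diameter is at most $2R$. Take $\Delta^*$ to be the largest of these diameters over all agents.

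For the second claim, $B_i(\Delta)$ shares a facility $f$ with some $B\in\cB(\Delta)$. Both $\tp(i)$ and a center in $W\cap B$ are within distance $\Delta$ of $f$.
\end{proof}

In the lower bounds, we specify the position of an agent $i$ by its distances to the facilities. It suffices to check that
\begin{equation}\label{eq:valid}
|d(i,f)-d(i,f')|\leq d(f,f')\leq d(i,f)+d(i,f')\qquad\text{for all }f,f'\in A,
\end{equation}
since shortest paths then extend the given distances to a metric on $N\cup A$.

The next two subsections use the following input $J(\cS,r,s)$, for a family $\cS$ over $U$ and positive integers $r$ and $s$.
\begin{itemize}
\item The facilities are the elements of $U$, a private facility $p_S$ for each $S\in\cS$, and a facility $z$.
\item Distinct elements of $U$ are at distance $2$, and so are $p_S$ and $u$ when $u\in S$. All other pairs of distinct facilities are at distance $4$.
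\item Each $S\in\cS$ has $r$ agents, who rank $p_S$ first, then the elements of $S$, and then all other facilities.
\item There are $sr|\cS|$ further agents, who rank $z$ first and are located at $z$.
\end{itemize}
An agent of $S$ may take any of three positions, with the following distances.
\begin{center}
\begin{tabular}{lccc}
\toprule
Position & to $p_S$ & to each $u\in S$ & to every other facility\\
\midrule
home & $0$ & $2$ & $4$\\
central & $1$ & $1$ & $3$\\
remote & $1$ & $3$ & $5$\\
\bottomrule
\end{tabular}
\end{center}
All three agree with the ranking and satisfy \eqref{eq:valid}. For the central position, this uses that $S\cup\{p_S\}$ has diameter $2$.

For a set $W$ of centers, let $U(W)$ consist of $W\cap U$ together with one element of $S$ for each $p_S\in W$. Then $|U(W)|\leq\lambda$. If $U(W)$ misses $S$, then the home agents of $S$ are at distance $4$ from $W$, and its remote agents are at distance $5$.

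\subsection{Deterministic Algorithms}

Lemma~\ref{lem:prefix} allows any choice of center within each member of $\cB(\Delta)$. We use this freedom to control the average distance. In the {\em matroid median} problem, we are given clients and facilities in a metric space and a matroid on the facilities. The task is to find an independent set that minimizes the total distance of the clients to it. \citet{S16} gives a deterministic polynomial-time $8$-approximation.

Suppose that $|\cB(\Delta)|\leq\lambda$. Create one slot for each $B\in\cB(\Delta)$, which accepts the facilities of $B$, and $\lambda-|\cB(\Delta)|$ slots that accept any facility. The sets of facilities that can be matched to distinct slots form a transversal matroid. Its bases are exactly the sets of $\lambda$ centers that meet every member of $\cB(\Delta)$.

The algorithm {\sc PrefixMedian} tries every such $\Delta$ and every agent $j$. It runs the $8$-approximation on this matroid with one client at $\tp(i)$ for each $i\neq j$, and extends the result to a basis. Among these candidates $W$, it returns one that minimizes
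\[
\Phi(W)=C\,\mx_N(v)+\alpha\,\av_N(v),\qquad\text{where }v_i=d(\tp(i),W).
\]

\begin{theorem}\label{thm:det-upper}
{\sc PrefixMedian} runs in polynomial time. If $k\geq4$ or $\alpha=0$, its distortion is at most $4C+1=4(1+\alpha)(k-1)+5$.
\end{theorem}

\begin{proof}
There are $O(m^2n)$ candidates. Write $o_i=d(i,O)$, and consider $\Delta=\Delta^*$ and an agent $j$ with $o_j=R$. By Lemma~\ref{lem:prefix}, $O$ meets every member of $\cB(\Delta^*)$, so the matroid is defined and $O$ is one of its bases. Let $W'$ be the resulting candidate, and let $v'_i=d(\tp(i),W')$. The same lemma gives $\mx_N(v')\leq4R$. Since $d(\tp(i),O)\leq d(i,\tp(i))+o_i\leq2o_i$, we also have
\[
\av_N(v')\leq\frac{1}{n-1}\sum_{i\neq j}v'_i\leq\frac{8}{n-1}\sum_{i\neq j}d(\tp(i),O)\leq16\,\av_N(o).
\]
As $C\geq k$, the assumption implies $16\alpha\leq4C\alpha$. By Lemma~\ref{lem:norm}, the output $W$ satisfies
\[
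\Phi(W)\leq\Phi(W')\leq4C\big(R+\alpha\,\av_N(o)\big)\leq4C\cdot\cost(O).
\]
Finally, Lemmas~\ref{lem:norm} and~\ref{lem:transfer} give $\cost(W)\leq\cost(O)+\Phi(W)$.
\end{proof}

\begin{theorem}\label{thm:det-lower}
Unless $\mathrm{P}=\mathrm{NP}$, every deterministic polynomial-time ordinal-information algorithm has distortion at least $4(1+\alpha)(k-1)+5$.
\end{theorem}

\begin{proof}
Suppose an algorithm has distortion $D'<4C+1$, and fix $s$ with $(1+1/s)D'<4C+1$. We use it to decide whether a graph $H$ with more than $h$ vertices has a vertex cover of size at most $h$. Let $U$ and $\cS$ be the vertices and edges of three disjoint copies of $H$. Let $W$ be the output on $J(\cS,2k,s)$ with $\lambda=3h+2$.

If $U(W)$ is a hitting set, then it has at most $h$ vertices in one of the three copies, and the answer is yes. Otherwise, it misses some $S\in\cS$, and the following instance is consistent with the input.
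\begin{itemize}
\item Each of $k-1$ small groups consists of two home agents of $S$.
\item The large group contains everyone else. One of its agents of $S$ is remote, and all its other agents, except those at $z$, are central.
\end{itemize}
Under $W$, each small group costs $4(1+\alpha)$ and the large group costs at least $5$. Thus $\cost(W)\geq4C+1$.

If $H$ had a vertex cover of size at most $h$, we could open its three copies, $p_S$, and $z$. The small groups would cost $0$. The large group would have all distances at most $1$, with mean at most $1/s$. The optimal cost would then be at most $1+1/s$, contradicting the choice of $s$. So the answer is no.
\end{proof}

The proof also works for $k=1$ and $\alpha=0$, where the objective is the maximum distance. It then gives the lower bound of $5$ that matches the algorithm of \citet{AZ21}.

\subsection{Randomized Algorithms}

A randomized algorithm can use the same freedom to give every agent a good chance of a nearby center. The algorithm {\sc PrefixLottery} finds the smallest $\Delta$ for which there is $y\in\mathbb{R}^A_{\geq0}$ with
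\[
y(A)=\lambda\qquad\text{and}\qquad y(B_i(\Delta))\geq1\quad\text{for every }i\in N,
\]
where $y(B)=\sum_{f\in B}y_f$. These constraints imply $|\cB(\Delta)|\leq\lambda$. The algorithm then opens the outcomes of $\lambda$ independent draws.
\begin{itemize}
\item For each $B\in\cB(\Delta)$, one draw selects $f\in B$ with probability $y_f/y(B)\leq y_f$.
\item Subtracting these probabilities from $y$ leaves a vector $y'\geq0$ with sum $\lambda-|\cB(\Delta)|$. Each of the remaining $\lambda-|\cB(\Delta)|$ draws selects a facility with probability proportional to $y'$.
\end{itemize}

\begin{theorem}\label{thm:rand-upper}
{\sc PrefixLottery} runs in polynomial time and has distortion at most $(4+\gamma\alpha)k+1$.
\end{theorem}

\begin{proof}
The algorithm solves $O(m^2)$ linear programs. By Lemma~\ref{lem:prefix}, the indicator vector of $O$ is feasible for $\Delta^*$, so $\Delta\leq2R$. Let $v_i=d(\tp(i),W)$. The same lemma shows that $v_i\leq2\Delta$ for every outcome.

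Let $\pi_\ell$ be the probability that draw $\ell$ lands in $B_i(\Delta)$. Then $\sum_\ell\pi_\ell=y(B_i(\Delta))\geq1$, so all draws miss this prefix with probability $\prod_\ell(1-\pi_\ell)\leq1/e$. If some draw lands in it, then $v_i\leq\Delta$. Hence $\E[v_i]\leq(1+1/e)\Delta$. Since $\av_g(v)$ is at most the mean of $v$ over $g$,
\[
\E\|v\|\leq k\big(2\Delta+\alpha(1+1/e)\Delta\big)\leq(4+\gamma\alpha)kR.
\]
The theorem follows from Lemma~\ref{lem:transfer} and $R\leq\cost(O)$.
\end{proof}

For $k\geq4$ and $\alpha>0$, this is strictly below the deterministic lower bound of Theorem~\ref{thm:det-lower}, because $\gamma k<4(k-1)$. We next show that its coefficient of $k$ is optimal.

\begin{theorem}\label{thm:rand-lower}
Unless $\mathrm{NP}=\mathrm{RP}$, every randomized polynomial-time ordinal-information algorithm has distortion at least $(4+\gamma\alpha)(k-1)+5$.
\end{theorem}

\begin{proof}
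We apply Lemma~\ref{lem:hard}. Fix $s\geq20$, and let $\eps=1/s$ and $L=s^2$. Take an input $(U,\cS,h)$ of Theorem~\ref{thm:feige}. We may assume that $h\geq s(L+1)$, since exhaustive search handles smaller $h$. Set $\lambda=h+L+1$, and repeat all sets equally often so that $|\cS|\geq s\lambda$. The clustering input is $J(\cS,kL,s)$, where each repetition of a set has its own private facility and agents.

We declare $W$ revealing if $U(W)$ hits more than a $1-1/e+2\eps$ fraction of $\cS$. Suppose this happens. Charge each hit set to one element of $U(W)$ that hits it. If $|U(W)|>h$, keep only the $h$ elements with the largest charges. This loses at most a fraction $(L+1)/\lambda\leq\eps$ of $\cS$, so the input is not a no-input. This proves condition (a).

For a yes-input, draw $S_1,\dots,S_L$ independently and uniformly from $\cS$, and form the following instance.
\begin{itemize}
\item Each of $k-1$ small groups has $L$ members: one home agent of $S_\ell$ for each $\ell$.
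\item The large group has one remote agent of $S_\ell$ for each $\ell$, the agents at $z$, and all remaining agents, who are central.
\end{itemize}
Every set has $kL$ agents, so this is possible even if some draws coincide. Opening a hitting set of size at most $h$, the facilities $p_{S_1},\dots,p_{S_L}$, and $z$ uses at most $\lambda$ centers. As in Theorem~\ref{thm:det-lower}, its cost is at most $1+\eps$.

Fix a non-revealing $W$. The variables $D_\ell=d(p_{S_\ell},W)\in\{0,2,4\}$ are independent, with
\[
\Pr[D_\ell=0]\leq\lambda/|\cS|\leq\eps\qquad\text{and}\qquad\Pr[D_\ell=4]\geq1/e-2\eps\geq1/4.
\]
With probability at least $1-(3/4)^L\geq1-\eps$, some $D_\ell$ equals $4$. In that event, the large group costs at least $5$, and every small group $g$ has $\mx_g=4$. Moreover,
\[
\E[D_\ell]=2\Pr[D_\ell\geq2]+2\Pr[D_\ell=4]\geq\gamma-6\eps.
\]
Every small group has $\av_g\geq\big(\sum_\ell D_\ell-4\big)/L$, and thus $\E[\av_g]\geq\gamma-7\eps\geq(1-3\eps)\gamma$. The expected cost of $W$ is therefore at least $(1-3\eps)\big((4+\gamma\alpha)(k-1)+5\big)$, which proves condition (b).
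\end{proof}

\subsection{Top-Choice Algorithms}

The ordinal algorithm of \citet{V26} reads only the top choices. Our last result shows that randomization cannot improve the coefficient of $k$ for any efficient algorithm of this kind. The upper bound is for his algorithm with $\rho=2$, analyzed through Lemma~\ref{lem:transfer}.

\begin{theorem}\label{thm:top}
There is a deterministic polynomial-time top-choice algorithm with distortion at most $4(1+\alpha)k+1$. Unless $\mathrm{NP}=\mathrm{RP}$, every randomized polynomial-time top-choice algorithm has distortion at least $4(1+\alpha)(k-1)+5$. The same lower bound holds for deterministic ones unless $\mathrm{P}=\mathrm{NP}$.
\end{theorem}

\begin{proof}
For the upper bound, move each agent to its top choice and run {\sc SortedGreedy}. By \eqref{eq:greedy}, $d(\tp(i),W)\leq2\max_jd(\tp(j),O)\leq4R$. Lemmas~\ref{lem:norm} and~\ref{lem:transfer} give the claim.

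For the lower bound, we modify the proof of Theorem~\ref{thm:full-lower}. Double all distances between facilities, and delete the agents of the auxiliary copies. Every remaining agent reports its node as its top choice. The value of $\lambda$, the revealing sets, and the rule for drawing the groups are unchanged. For a yes-input, let $X$ be the set of centers used there to bound the optimal cost. With $d$ now denoting the doubled distances, we position the agents as follows.
\begin{itemize}
\item The agents of the small groups and the agents of $z$ are located at their nodes.
\item For each node $w\in Z\cup\{x\}$, one agent of $w$ in the large group is at distance $1+d(w,f)$ from each facility $f$.
\item Every other agent of a set node $w$ is at distance $1+\min\{d(w,f),d(u,f)\}$ from each facility $f$, where $u\in X$ is an element node adjacent to $w$.
\end{itemize}
These positions agree with the reported top choices. They satisfy \eqref{eq:valid}, where the last item uses $d(w,u)=2$. The cost of $X$ is again at most $1+\eps$.

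Fix a non-revealing $W$. The cost of each small group is twice what it was before, so its expectation is at least $(1-12\eps)\cdot4(1+\alpha)$. In both cases of the earlier proof, with probability at least $1-11\eps$, some node of $Z\cup\{x\}$ is now at distance at least $4$ from $W$. The large group then costs at least $5$. Lemma~\ref{lem:hard} therefore applies with $D=4(1+\alpha)(k-1)+5$.
\end{proof}

\section{Conclusion}

Assuming $\mathrm{NP}\neq\mathrm{RP}$, we determined the best Sum-of-Max distortion of polynomial-time clustering to within an additive $4\alpha$, for three types of information and with or without randomization. The bounds are exact for $\alpha=0$, and for deterministic ordinal-information algorithms when $k\geq4$. In the remaining cases, we did not close the additive gaps in Table~\ref{tab}.

Our reductions use general metrics and groups of very different sizes. It would be interesting to find the corresponding thresholds in Euclidean spaces, for groups of equal size, and for objectives that combine other norms within and across groups.

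\begin{thebibliography}{99}

\bibitem[Amanatidis et al.(2024)]{AAJV24}
G.~Amanatidis, E.~Anshelevich, C.~Jerrett, and A.~A. Voudouris.
Metric distortion under group-fair objectives. arXiv:2404.14180, 2024.

\bibitem[Anshelevich et al.(2022)]{AFV22}
E.~Anshelevich, A.~Filos-Ratsikas, and A.~A. Voudouris.
The distortion of distributed metric social choice. {\em Artificial Intelligence}, 308, 2022.

\bibitem[Anshelevich and Zhu(2021)]{AZ21}
E.~Anshelevich and W.~Zhu.
Ordinal approximation for social choice, matching, and facility location problems given candidate positions. {\em ACM Transactions on Economics and Computation}, 9(2), 2021.

\bibitem[Burkhardt et al.(2024)]{BCFRSS24}
J.~Burkhardt, I.~Caragiannis, K.~Fehrs, M.~Russo, C.~Schwiegelshohn, and S.~Shyam.
Low-distortion clustering with ordinal and limited cardinal information. In {\em AAAI}, 2024.

\bibitem[Chudak and Shmoys(2003)]{CS03}
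F.~A. Chudak and D.~B. Shmoys.
Improved approximation algorithms for the uncapacitated facility location problem. {\em SIAM Journal on Computing}, 33(1), 2003.

\bibitem[Dinur et al.(2005)]{DGKR05}
I.~Dinur, V.~Guruswami, S.~Khot, and O.~Regev.
A new multilayered PCP and the hardness of hypergraph vertex cover. {\em SIAM Journal on Computing}, 34(5), 2005.

\bibitem[Feige(1998)]{F98}
U.~Feige.
A threshold of $\ln n$ for approximating set cover. {\em Journal of the ACM}, 45(4), 1998.

\bibitem[Gkatzelis et al.(2026)]{GKRSV26}
V.~Gkatzelis, H.~Karimi, E.~Rewinski, M.~Shamsipour, and A.~A. Voudouris.
Metric facility assignment with partial information. arXiv:2606.05905, 2026.

\bibitem[Harris et al.(2019)]{HLPST19}
D.~G. Harris, S.~Li, T.~Pensyl, A.~Srinivasan, and K.~Trinh.
Approximation algorithms for stochastic clustering. {\em Journal of Machine Learning Research}, 20, 2019.

\bibitem[Hochbaum and Shmoys(1986)]{HS86}
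D.~S. Hochbaum and D.~B. Shmoys.
A unified approach to approximation algorithms for bottleneck problems. {\em Journal of the ACM}, 33(3), 1986.

\bibitem[Hsu and Nemhauser(1979)]{HN79}
W.-L. Hsu and G.~L. Nemhauser.
Easy and hard bottleneck location problems. {\em Discrete Applied Mathematics}, 1(3), 1979.

\bibitem[Swamy(2016)]{S16}
C.~Swamy.
Improved approximation algorithms for matroid and knapsack median problems and applications. {\em ACM Transactions on Algorithms}, 12(4), 2016.

\bibitem[Vakilian and Yal\c{c}{\i}ner(2022)]{VY22}
A.~Vakilian and M.~Yal\c{c}{\i}ner.
Improved approximation algorithms for individually fair clustering. In {\em AISTATS}, 2022.

\bibitem[Voudouris(2026)]{V26}
A.~A. Voudouris.
Group-fair metric distortion of facility assignment problems. arXiv:2608.16252, 2026.

\end{thebibliography}

\end{document}
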